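# A short proof of the Bienstock–Zuckerberg decomposition theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Zuckerberg showed that when side constraints are added to a totally unimodular system with integral right-hand side, each extreme point is an integral vector plus a combination of $q$ directions, where $q$ is the rank of the binding side constraints. We give a short, self-contained proof in which the integral vector and the directions all come from one polytope in a unit cube. The directions have entries $0,\pm1$, which improves the original bound and repairs it in one degenerate case. The same proof works for every box-integer polyhedron.

## 1 Introduction

We consider linear programs made up of a large totally unimodular system and a few arbitrary side constraints. The motivating example is mine scheduling, where the large system expresses precedences among jobs. Bienstock and Zuckerberg [BZ10] showed that the extreme points of such programs differ from integral points in only a few directions, and they designed an algorithm that searches for this structure.

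Our subject is their main structural result, Theorem 7 of [BZ10]. It asks for an integral point and for a small set of directions with bounded entries. We obtain both from the polytope spanned by the feasible roundings of the extreme point. Any rounding will serve as the integral point, and differences of roundings will serve as the directions. The bound on their entries is automatic, since two roundings of a number differ by at most one. We use only Cramer's rule and the basic properties of vertices of polytopes.

For completeness, Section 4 also proves the correctness of the algorithm and its termination on precedence constrained problems (Theorem 9 and Lemma 10 of [BZ10], under the same assumptions). The original correctness proof is already a few lines long. There we only merge its two cases; the simplification we claim concerns the decomposition theorem.

## 2 Definitions and Preliminaries

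### 2.1 Systems with side constraints

**Definition 1** *Let $P=\{x\in\mathbb R^n : Ax\le b,\ Dx\le d\}$, and call $Dx\le d$ the side constraints. For an extreme point $\hat x$ of $P$, let $\bar Ax=\bar b$ and $\bar Dx=\bar d$ be the constraints of the two systems that are binding at $\hat x$. Put $q=\operatorname{rank}(\bar D)$ and*

$$W=\{w\in\mathbb R^n:\ \bar Aw=0,\ \text{ and } w_j=0 \text{ whenever } \hat x_j \text{ is an integer}\}.$$

The space $W$ is denoted $N^{\hat x}\cap I^{\hat x}$ in [BZ10]. Floors and ceilings of vectors are taken coordinatewise. A matrix is *totally unimodular* if all its minors are $0$ or $\pm1$.

**Definition 2** *In the General Precedence Constrained Problem (GPCP) we maximize $c^Tx$ over $P$, where $Ax\le b$ consists of the bounds $0\le x_j\le 1$ and of an inequality $x_i\le x_j$ for each arc $(i,j)$ of a directed graph on $\{1,\dots,n\}$.*

The matrix $A$ of a GPCP is totally unimodular, as is the node-arc incidence matrix of a digraph [S86, Chapter 19].

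### 2.2 Background

#### 2.2.1 Integrality in a box

Call $\{x: Ax\le b\}$ *box-integer* if, for all integral $l$ and $u$, every vertex of $\{x: Ax\le b,\ l\le x\le u\}$ is integral. The following is the easy half of the theorem of Hoffman and Kruskal [HK56].

**Lemma 3** *If $A$ is totally unimodular and $b$ is integral, then $\{x:Ax\le b\}$ is box-integer.*

*Proof:* A vertex solves a nonsingular system $Bx=\beta$, where $\beta$ is integral and each row of $B$ is a row of $A$ or a unit vector. Expanding along the unit rows gives $\det B=\pm1$, and Cramer's rule shows that the vertex is integral. ■

#### 2.2.2 Previous work

The proof sketch in [BZ10] fixes the integer coordinates of $\hat x$ and applies total unimodularity to the remaining columns to get the integral point. It relies on a rank count (their Lemma 5) and, for GPCP, on an analysis of the level sets of $\hat x$ (their Lemma 6). The bound on the directions is deferred to a full version, which we have not consulted; see also [BZ09].

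The closest later argument we know is that of Aprile et al. [AFJ25, Section 3.3], for systems in equality form. They take a vertex of the smallest face containing the extreme point and write the difference as a combination of few circuits. This needs a circuit decomposition lemma and the fact that circuits of totally unimodular matrices have entries $0,\pm1$. Chervet, Grappe and Robert [CGR18] prove that a polyhedron is box-totally dual integral exactly when the linear space of each face has a totally unimodular basis. That theorem also yields $0,\pm1$ directions, but it is a much deeper tool.

The ingredients of our proof are classical. The dimension count is the usual perturbation argument, familiar from Dubins' theorem on sections of convex sets [D62]. Convex hulls of roundings underlie integral convexity [FT90], and Murota and Tamura [MT23] use them to show that the characteristic cone of a box-integer polyhedron has $0,\pm1$ generators. Our contribution is to observe that one such hull gives the whole decomposition theorem, with no circuits and no separate construction of a null space basis.

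On the algorithmic side, Muñoz et al. [MEG18] give another correctness proof, based on column generation.

## 3 Our results

**Theorem 4** *In the setting of Definition 1, suppose that $A$ is totally unimodular and $b$ is integral. Then there are $x^0\in\mathbb Z^n$ and $\theta^1,\dots,\theta^q\in\mathbb Z^n$ such that:*

*(a) $Ax^0\le b$,*

*(b) $\bar Ax^0=\bar b$,*

*(c) $x^0_j=\hat x_j$ whenever $\hat x_j$ is an integer,*

*(d) $\hat x=x^0+\sum_{r=1}^q\alpha_r\theta^r$ for some $\alpha\in\mathbb R^q$,*

*(e) $\theta^1,\dots,\theta^q$ span $W$,*

*(f) every entry of every $\theta^r$ is $0$, $1$ or $-1$.*

*For GPCP one can require, in addition, that*

*(g) $x^0_j=0$ whenever $\hat x_j$ is fractional.*

*Proof:* Consider the polytope

$$Q=\{x:\ Ax\le b,\ \ \bar Ax=\bar b,\ \ \lfloor\hat x\rfloor\le x\le\lceil\hat x\rceil\}.\tag{1}$$

We have $\hat x\in Q\subseteq\hat x+W$. Since $Q$ is a face of a polytope covered by Lemma 3, its vertices are integral. Let $x^0$ be any integral point of $Q$. Then (a)–(c) hold, and the vectors

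$$v-x^0,\qquad v \text{ a vertex of } Q,\tag{2}$$

belong to $W\cap\{0,\pm1\}^n$.

Let $w\in W$. The constraints in (1) that are binding at $\hat x$ are the rows of $\bar A$ and the bounds on integer coordinates of $\hat x$. Moving along $w$ affects none of them, so

$$\hat x\pm\varepsilon w\in Q\qquad\text{for all small }\varepsilon>0.\tag{3}$$

This has two consequences.

- *The vectors (2) span $W$.* Indeed $\varepsilon w$ is a difference of two points of $Q-x^0$, which is the convex hull of the vectors (2).
- *$\dim W\le q$.* If $\bar Dw=0$, then $\hat x\pm\varepsilon w\in P$ for small $\varepsilon$, and so $w=0$ because $\hat x$ is extreme. Thus $\bar D$, which has rank $q$, is injective on $W$.

Choose a basis of $W$ from (2), and pad it with zero vectors to get $\theta^1,\dots,\theta^q$. This gives (e) and (f), and (d) follows from $\hat x-x^0\in W$.

For GPCP, rounding down preserves all weak inequalities and equalities among the numbers $0,1,\hat x_1,\dots,\hat x_n$. Hence $\lfloor\hat x\rfloor\in Q$, and the choice $x^0=\lfloor\hat x\rfloor$ gives (g). ■

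**Note:** In [BZ10], condition (f) reads $|\theta^r_j|\le\operatorname{rank}(\bar A)$. Our (f) implies this whenever $\operatorname{rank}(\bar A)\ge1$. When the rank is zero the printed bound can fail. For example, take $0\le x\le1$ with the side constraint $2x\le1$. At $\hat x=1/2$ the matrix $\bar A$ has no rows, yet (d) requires $\theta^1\neq0$. Also, [BZ10] allows real $\theta^r$, for which any positive bound can be met by scaling. We have proved the stronger form, with integral $\theta^r$.

Lemma 3 was the only integrality input to the proof. The next result shows that it cannot be weakened.

**Corollary 5** *Let $A$ and $b$ be arbitrary. Conclusions (a)–(f) of Theorem 4 hold for every system $Dx\le d$ and every extreme point of $P$ if and only if $\{x:Ax\le b\}$ is box-integer.*

*Proof:* Box-integrality can replace Lemma 3 in the proof above. Conversely, let $\hat x$ be a vertex of $\{x:Ax\le b,\ l\le x\le u\}$ with $l,u$ integral, and regard the bounds as the side constraints. A bound can be binding only at an integer coordinate, so $\bar D$ vanishes on $W$. But $\bar D$ is injective on $W$, by an argument that did not use integrality. Hence $W=\{0\}$, and (d) and (e) give $\hat x=x^0\in\mathbb Z^n$. ■

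**Comment:** In particular, (a)–(f) hold when $Ax\le b$ describes any $0/1$ polytope, since the intersection of such a polytope with an integral box is a face or is empty.

We also recover Corollary 8 of [BZ10].

**Corollary 6** *Suppose that $Ax\le b$ consists of the conservation equations and arc bounds of a network flow problem with integer data, and let $\hat x$ and $q$ be as in Definition 1. Then $\hat x$ is the sum of an integral flow satisfying $Ax\le b$ and at most $q$ cycle flows. The integral flow agrees with $\hat x$ on all arcs where $\hat x$ is integral, and the cycles (in which arcs may be traversed in either direction) avoid those arcs.*

*Proof:* Here $W$ is the space of circulations supported on the fractional arcs. The fundamental cycles of a spanning forest of those arcs form a basis of $W$, and by (e) there are at most $q$ of them. Expand $\hat x-x^0$ in this basis. ■

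## 4 The Algorithmic Template

Now let $A$ and $b$ be arbitrary. Consider the problem $(P_1)$ of maximizing $c^Tx$ over $P$, and write $L(x,\mu)=c^Tx+\mu^T(d-Dx)$. The template of [BZ10] starts with $\mu_0=0$ and repeats the following steps for $k=1,2,\dots$

1. Find $w^k$ maximizing $L(\cdot,\mu_{k-1})$ subject to $Ax\le b$. If $k>1$ and $H^{k-1}w^k=h^{k-1}$, **stop** and return $x^{k-1}$.
2. Pick equations $H^kx=h^k$ that $w^k$ satisfies, and add them to $(P_1)$ to form $(P_2^k)$.
3. Find an optimal solution $x^k$ of $(P_2^k)$ and optimal dual multipliers $\mu_k$ for $Dx\le d$. If $\mu_k=\mu_{k-1}$, **stop** and return $x^k$.

As in [BZ10], the subproblems encountered are assumed to have optimal solutions.

**Theorem 7** *If the template stops, the vector it returns is optimal for $(P_1)$.*

*Proof:* Suppose it stops in iteration $k$ and returns $x^j$, which is feasible for $(P_1)$. Under either stopping rule, $w=w^k$ maximizes $L(\cdot,\mu_j)$ subject to $Ax\le b$ and satisfies $H^jw=h^j$. Let $(\lambda,\mu_j,\nu)$ be an optimal dual solution of $(P_2^j)$, so that $\lambda,\mu_j\ge0$ and $c^T=\lambda^TA+\mu_j^TD+\nu^TH^j$. For every $x\in P$,

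$$c^Tx\le L(x,\mu_j)\le L(w,\mu_j)=\lambda^TAw+\mu_j^Td+\nu^TH^jw\le\lambda^Tb+\mu_j^Td+\nu^Th^j=c^Tx^j.\quad ■$$

### 4.1 The precedence constrained case

For GPCP, Lemma 3 lets us take each $w^k$ to be a $0/1$ vector. Partition $\{1,\dots,n\}$ into cells, putting two indices in the same cell when each of $w^1,\dots,w^k$ takes equal values on them. Let $r_k$ be the number of cells. The GPCP algorithm of [BZ10] is the template in which $H^kx=h^k$ requires $x$ to be constant on every cell.

**Corollary 8** *(a) Each $(P_2^k)$ is a GPCP with $r_k$ variables and as many side constraints as $(P_1)$. (b) If $(P_2^1)$ is feasible, the GPCP algorithm returns an optimal solution by iteration $n+1$.*

*Proof:* (a) Substitute one variable for each cell. Every precedence remains a precedence or becomes vacuous, the bounds keep their form, and the columns of $D$ and entries of $c$ are summed over cells.

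(b) Refining the partition can only enlarge the feasible set, so every $(P_2^k)$ is feasible. It is also bounded, and hence has an optimal solution. If iteration $k>1$ does not stop in Step 1, then $w^k$ splits a cell, so $r_k>r_{k-1}$. Any iteration that passes Step 1 therefore has $k\le r_k\le n$. The algorithm stops by iteration $n+1$, and Theorem 7 applies. ■
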